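\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathcal W}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Hh}{\mathcal H}
\newcommand{\La}{\mathcal L}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf Projected Push-Sum Gradient Descent-Ascent without Square-Summable Step-Sizes: How the Network Selects the Multiplier}
\author{Claude}
\date{Autonomous unpublished manuscript}

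\begin{document}
\maketitle

\begin{abstract}
Projected push-sum gradient descent-ascent is known to reach an optimal primal-dual pair if its step-sizes are square-summable. We determine what happens without this condition. For smooth problems whose solution lies in the relative interior of the global constraint set, the multipliers drift along the dual optimal set on the time scale $\sum\alpha_t^2$, following an explicit field that depends on the network. For $\alpha_t$ of order $t^{-\gamma}$ with $1/3<\gamma\le1/2$, we characterize, up to a borderline case, the networks on which the pair always converges. Self-weights above $1/2$ suffice on every strongly connected digraph, and this threshold is sharp. If, in addition, each agent's own active constraints are independent, the limit does not depend on the initial state and is reached at the optimal order $O(\alpha_t)$ for every $0<\gamma<1/2$. In economic dispatch, the method then selects the clearing price of least modulus.
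\end{abstract}

\section{Introduction}
In many networked optimization problems the agents share a decision vector but keep their costs and some of their constraints private. Economic dispatch is typical: the power balance is public, whereas the limits of a generator are not. The multipliers matter in such problems because they determine prices. They need not be unique, since no agent can tell whether its constraints are independent of those of the others.

Zimmermann, Tatarenko, Willert and Adamy \cite{ZTWA} treat this setting by combining push-sum averaging \cite{NO} with a distributed Lagrangian method of the kind studied in \cite{ZM}. Their main theorem concerns a strongly convex total cost and a fixed digraph. It gives convergence to an optimal primal-dual pair for non-increasing step-sizes with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. It provides no rate, does not identify the limiting multiplier, and excludes the common choice $\alpha_t=1/\sqrt t$.

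More is known when there are no local constraints, and hence no multipliers. Square-summability is then unnecessary for approaching the optimal set \cite{LQX}, and last-iterate bounds are available \cite{WYDW}. For smooth costs on undirected graphs, Choi and Kim \cite{CK} bound the distance to the solution by $O(\sqrt{\alpha_t})$, and by $O(\alpha)$ for constant steps on a half-space. With private constraints, the accelerated method of Hamedani and Aybat \cite{HA} reaches primal distance $O(1/k)$ on time-varying digraphs after $O(k\log k)$ communication rounds. The centralized linear rates in \cite{TQL,ML} assume linearly independent active constraints, so that the multiplier is unique. Selection among several solutions is familiar from penalty methods \cite{ACH} and multiscale flows \cite{AC}. None of these works describes the effect of a network on non-unique multipliers.

We leave the algorithm of \cite{ZTWA} unchanged and make three contributions. First, for smooth data and a locally polyhedral global set, the last primal and dual iterates are within $O(\alpha_t)$ of the optimal set. This holds on time-varying digraphs and needs neither linear independence nor strict complementarity (Theorem~\ref{th:rate}). Secondly, on a fixed digraph and with the solution in the relative interior of the global set, we derive the motion of the multipliers inside the dual optimal set (Proposition~\ref{pr:slow}). Thirdly, and this is the main result, we decide whether this motion stops (Theorem~\ref{th:main}). The answer depends on a matrix norm $\kappa(P)$ of the weight matrix $P$. For $\alpha_t$ of order $t^{-\gamma}$ with $1/3<\gamma\le1/2$, it reads:
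\begin{center}
\begin{tabular}{l|l}
$\kappa(P)<1$, or $P$ reversible & the pair converges for every problem in the class\\
$\kappa(P)>1$ and $P$ not reversible & the multipliers fail to converge for some quadratic program
\end{tabular}
\end{center}
For $\kappa(P)<1$ we also identify the selected multipliers and the rate, for all $0<\gamma\le1/2$. These results need more regularity than \cite{ZTWA}. As a preparation, Theorem~\ref{th:basic} extends the theorem of \cite{ZTWA} by standard methods and without such regularity.

Section~\ref{sec:not} fixes the notation. Section~\ref{sec:alg} introduces the problem, the algorithm and $\kappa(P)$. Section~\ref{sec:conv} contains the convergence analysis, Section~\ref{sec:ex} two examples, and Section~\ref{sec:end} the conclusion.

\section{Notation and Graphs}\label{sec:not}
We write $\|\cdot\|$ for the Euclidean norm, $\Pi_\Z$ for the projection onto a closed convex set $\Z$, and $N_\Z$ for its normal cone. The letters $C,c$ denote positive constants that do not depend on time and may change between occurrences. An $n\times n$ matrix acts on an $n$-tuple of vectors by $(Pu)_i=\sum_jP_{ij}u_j$. The graph of a non-negative matrix $P$ has an edge from $j$ to $i$ if $P_{ij}>0$.

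A point $v\in\Z$ is an \emph{equilibrium} of $(\Z,K)$ if $-K(v)\in N_\Z(v)$. We use two classical error bounds.
\begin{itemize}
\item Hoffman's bound \cite{Hof}: the distance to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the violation of the system.
\item If $\Z$ is a polytope, $K$ is affine and $\eta>0$, the set $\Z^\circ$ of equilibria satisfies
\begin{equation}\label{eq:eb}
\dist(v,\Z^\circ)\le C\|v-\Pi_\Z(v-\eta K(v))\|,\qquad v\in\Z .
\end{equation}
This is the local bound of \cite{Rob,LT}, which extends to $\Z$ by compactness.
\end{itemize}

\section{Projected push-sum gradient descent-ascent}\label{sec:alg}
\subsection{Problem formulation}
The problem is
\[
\min_{x\in\X}\ F(x)=\sum_{i=1}^nF_i(x)\quad\text{s.t.}\quad g_i(x)\le0,\ \ i=1,\dots,n,
\]
where only agent $i$ knows $F_i:\R^d\to\R$ and $g_i:\R^d\to\R^m$. Put $g=(g_i)_i$, $\La_i(x,\mu_i)=F_i(x)+\ip{\mu_i}{g_i(x)}$ and $\La=\sum_i\La_i$.

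\begin{assum}\label{as:cvx}
The sets $\X\subset\R^d$ and $\M_i\subset\R^m_+$ are convex and compact. All $F_i$ and $g_{ij}$ are convex, and $F$ is $\sigma$-strongly convex on $\X$. The problem has a solution $x^*$. With $\M=\prod_i\M_i$, the set $\M^*=\{\mu\in\M:\min_\X\La(\cdot,\mu)=F(x^*)\}$ is non-empty.
\end{assum}

This is the setting of \cite{ZTWA}, whose proof also uses convexity of each $F_i$ and $\M_i$. Let $\W^*=\{x^*\}\times\M^*$. Since $\min_\X\La(\cdot,\mu)\le\La(x^*,\mu)\le F(x^*)$, a point $\mu\in\M$ belongs to $\M^*$ if and only if
\begin{equation}\label{eq:kkt}
\ip{\mu}{g(x^*)}=0\quad\text{and}\quad x^*\text{ minimizes }\La(\cdot,\mu)\text{ on }\X .
\end{equation}

\begin{assum}\label{as:graph}
The matrices $P[t]$ are column-stochastic with positive diagonal, and their positive entries are at least some $p_0>0$. For some $B$, the union of any $B$ consecutive graphs is strongly connected.
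\end{assum}

The next two assumptions are used only where stated.

\begin{assum}\label{as:smooth}
All $F_i$ and $g_{ij}$ have Lipschitz gradients on $\X$. Some cube centered at $x^*$ meets $\X$ in a polytope. In a neighborhood of $\M^*$, the set $\M$ coincides with a box $\prod_{i,j}[0,R_{ij}]$.
\end{assum}

The last condition covers boxes. It also covers sets $\{\mu_i\ge0:\|\mu_i\|\le R\}$ whose radius exceeds the norms of all optimal multipliers.

\begin{assum}\label{as:fixed}
The matrix $P[t]=P$ is constant, and $x^*$ lies in the relative interior of $\X$.
\end{assum}

Any number of local constraints may be active at $x^*$.

\subsection{The algorithm and an index of the network}
Starting from $y_i[0]=1$, $x_i[0]\in\X$ and $\mu_i[0]\in\M_i$, the method of \cite{ZTWA} is
\begin{subequations}\label{eq:alg}
\begin{align}
y[t+1]&=P[t]y[t],\qquad z[t]=Q[t]x[t],\\
x_i[t+1]&=\Pi_\X\big(z_i[t]-\alpha_ts_i[t]/y_i[t+1]\big),\label{eq:algx}\\
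\mu_i[t+1]&=\Pi_{\M_i}\big(\mu_i[t]+\alpha_tg_i(z_i[t])\big).
\end{align}
\end{subequations}
Here $\alpha_t>0$, $s_i[t]\in\partial_x\La_i(z_i[t],\mu_i[t])$, and $Q[t]=\diag(y[t+1])^{-1}P[t]\diag(y[t])$ is row-stochastic.

For constant $P$, the Perron--Frobenius theorem shows that $y[t]$ converges geometrically to the vector $y>0$ with $Py=y$ and $\1^Ty=n$. Define
\[
Q=\diag(y)^{-1}P\diag(y),\qquad \Omega=\tfrac1n\1y^T,\qquad S=\sum_{k\ge1}(Q-\Omega)^k .
\]
The series converges because $Q-\Omega$ has spectral radius below one. Let $\ip uv_y=\sum_iy_i\ip{u_i}{v_i}$ and $\Hh=\{u\in\R^n:y^Tu=0\}$. The spaces $\Hh$ and $\R\1$ are orthogonal for this inner product and invariant under $Q$. We set
\[
\kappa(P)=\max\{\|(2Q-I)u\|_y:\ u\in\Hh,\ \|u\|_y\le1\},
\]
and call $P$ \emph{reversible} if $P_{ij}y_j=P_{ji}y_i$ for all $i,j$.

\begin{lemma}\label{le:net}
Let $P$ be constant and satisfy Assumption~\ref{as:graph}.
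\begin{enumerate}[a)]
\item The form $\ip u{Su}_y$ is positive definite on $\Hh$ if $\kappa(P)<1$. It takes a negative value there if $\kappa(P)>1$.
\item $S$ is self-adjoint for $\ip\cdot\cdot_y$ if and only if $P$ is reversible.
\item If $P_{ii}>1/2$ for all $i$, then $\kappa(P)<1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part a): We have $S\1=0$, and $S=(I-Q)^{-1}-I$ on $\Hh$. For $u=(I-Q)v$ with $v\in\Hh$, polarization gives
\[
4\ip u{Su}_y=4\ip{(I-Q)v}{Qv}_y=\|v\|_y^2-\|(2Q-I)v\|_y^2 .
\]
Part b): By the formula for $S$, it is self-adjoint exactly when $Q$ is, that is, when $P\diag(y)$ is symmetric.

Part c): The matrix $G=2Q-I$ is row-stochastic with positive diagonal, and $y^TG=y^T$. Hence
\[
\|v\|_y^2-\|Gv\|_y^2=\tfrac12\sum_{i,j,k}y_iG_{ij}G_{ik}(v_j-v_k)^2 .
\]
This vanishes only if $v$ is constant along every edge, which for $v\in\Hh$ means $v=0$.
\end{proof}

Thus the agents can always enforce $\kappa<1$ locally, by using $(I+P)/2$ in place of $P$.

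\section{Convergence of the algorithm}\label{sec:conv}
We measure the distance to the optimal set by
\[
D_t=\max_i\|x_i[t]-x^*\|+\dist(\mu[t],\M^*).
\]
In Subsections~\ref{ss:basic} and~\ref{ss:rate} we use $\sqrt n\,x$ as the primal variable and again call it $x$. This preserves the assumptions and conclusions up to constants. Its only effect on \eqref{eq:alg} is that $\alpha_t$ becomes $n\alpha_t$ in \eqref{eq:algx}.

\subsection{Convergence to the optimal set}\label{ss:basic}
Let $\bar x[t]=\frac1n\sum_iy_i[t]x_i[t]$, $w[t]=(\bar x[t],\mu[t])$ and $\Delta_t=\max_{i,j}\|x_i[t]-x_j[t]\|$.

\begin{lemma}\label{le:avg}
Under Assumptions~\ref{as:cvx} and~\ref{as:graph} there are $C$ and $\rho\in(0,1)$, independent of the step-sizes, with the following properties. All the points $x_i[t]$, $z_i[t]$, $x_i[t+1]$, $\bar x[t]$, $\bar x[t+1]$ are within $C\beta_t$ of each other, where $\beta_t=\Delta_0\rho^t+\sum_{k\le t}\rho^{t-k}\alpha_k$. Moreover,
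\begin{equation}\label{eq:avg}
\bar x[t+1]=\bar x[t]-\sum_{i=1}^n(\alpha_ts_i[t]+\nu_i),\qquad
\mu[t+1]=\mu[t]+\alpha_t\big(g_i(z_i[t])\big)_i-\nu_0,
\end{equation}
where $\nu_i\in N_\X(x_i[t+1])$ and $\nu_0\in N_\M(\mu[t+1])$ have norm at most $C\alpha_t$.
\end{lemma}
\begin{proof}
Put $N=nB$. The set of agents reached from a given one grows every $B$ steps until it is complete. So all entries of a product of $N$ consecutive matrices $P[t]$ are at least $p_0^N$, and $p_0^N\le y_i[t]\le n$. The corresponding product of the $Q[t]$ is row-stochastic with entries at least $p_0^{2N}/n$. It therefore contracts diameters by a fixed factor.

The subgradients are bounded and $z_i[t]\in\X$, so $\|x_i[t+1]-z_i[t]\|\le C\alpha_t$. For a suitable $\rho$ we obtain $\Delta_{t+1}\le\Delta_t+C\alpha_t$ and $\Delta_{t+N}\le\rho^N\Delta_t+C\sum_{k=t}^{t+N-1}\alpha_k$. This proves the first claim.

For \eqref{eq:avg}, write each projection as the subtraction of a normal vector, which is no longer than the step preceding it. Then use $\sum_iy_i[t+1]z_i[t]=n\bar x[t]$.
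\end{proof}

The following theorem contains that of \cite{ZTWA}. Its proof uses the limiting-trajectory method of stochastic approximation \cite{Ben}.

\begin{thm}\label{th:basic}
Let Assumptions~\ref{as:cvx} and~\ref{as:graph} hold, with $\alpha_t\to0$ and $\sum\alpha_t=\infty$. Then $D_t\to0$. If also $\sum\alpha_t^2<\infty$, then $\mu[t]$ converges to some $\mu_\infty\in\M^*$.
\end{thm}
\begin{proof}
Let $w(\tau)=(x(\tau),\mu(\tau))$ interpolate $w[t]$ linearly at the times $\tau_t=\sum_{k<t}\alpha_k$. This curve is Lipschitz. Apply the subgradient and normal cone inequalities in \eqref{eq:avg}, and move their base points to $w(\tau)$ using Lemma~\ref{le:avg}. On $(\tau_t,\tau_{t+1})$ this gives, for $u\in\X$ and $\lambda\in\M$,
\begin{equation}\label{eq:evi}
\tfrac{d}{d\tau}\tfrac12\|x-u\|^2\le\La(u,\mu)-\La(x,\mu)+C\beta_t,\qquad
\tfrac{d}{d\tau}\tfrac12\|\mu-\lambda\|^2\le\La(x,\mu)-\La(x,\lambda)+C\beta_t .
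\end{equation}
Adding the two for $(u,\lambda)=w^*\in\W^*$ yields
\begin{equation}\label{eq:fejer}
\tfrac{d}{d\tau}\tfrac12\|w-w^*\|^2\le\ip\mu{g(x^*)}-\tfrac\sigma2\|x-x^*\|^2+C\beta_t .
\end{equation}

Let $\delta=\limsup_{\tau\to\infty}\dist(w(\tau),\W^*)$. By the Arzel\`a--Ascoli theorem, some shifts of $w$ converge uniformly on $[-1,0]$ to a curve $\hat w=(\hat x,\hat\mu)$ with $\dist(\hat w(0),\W^*)=\delta\ge\dist(\hat w(-1),\W^*)$. Since $\beta_t\to0$, this curve satisfies the integrated forms of \eqref{eq:evi} and \eqref{eq:fejer} without error terms. Choosing $w^*$ nearest to $\hat w(-1)$ forces $\hat x=x^*$ and $\ip{\hat\mu}{g(x^*)}=0$ on $[-1,0]$. The first inequality in \eqref{eq:evi} then shows that $x^*$ minimizes $\La(\cdot,\hat\mu(0))$. By \eqref{eq:kkt}, $\delta=0$, and so $D_t\to0$.

If $\sum\alpha_t^2<\infty$, then $\sum\alpha_t\beta_t<\infty$. By \eqref{eq:fejer}, $\|w[t]-w^*\|$ then converges for every $w^*\in\W^*$. Taking a cluster point for $w^*$ finishes the proof.
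\end{proof}

\subsection{Perturbed iterations on polytopes}
We will apply one perturbation result on two time scales. It rests on the next lemma, which is a form of the perceptron cycling theorem \cite{BL} and of the Lipschitz continuity of reflection in a polyhedron \cite{DI,DT}. We include a proof, using a type of Lyapunov function known from the latter subject.

\begin{lemma}\label{le:cyc}
For every finite set $\mathcal A$ of unit vectors there is $C_{\mathcal A}$ with the following property. If $\delta>0$, $\zeta_0=0$ and
\[
\zeta_{k+1}-\zeta_k\in\cone\{a\in\mathcal A:\ip a{\zeta_{k+1}}\le\delta\}\qquad(0\le k<r),
\]
then $\|\zeta_r\|\le C_{\mathcal A}\delta$.
\end{lemma}
\begin{proof}
Scale so that $\delta=1$. Let $V$ range over the subspaces spanned by subsets of $\mathcal A$, including $\{0\}$. Choose $\theta>0$ with $\dist(a,V)\ge\theta$ whenever $a\in\mathcal A\setminus V$. Define $c_0=0$, $c_{l+1}=c_l+(2+\sqrt{c_l})^2/\theta^2$ and
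\[
\Phi(\zeta)=\max_V\{c_{\dim V}+\dist(\zeta,V)^2\}.
\]
Let $V$, of dimension $l$, attain the maximum at $\zeta_{k+1}$, and put $v=\zeta_{k+1}-\Pi_V\zeta_{k+1}$. Comparison with $\{0\}$ gives $\|\Pi_V\zeta_{k+1}\|^2\le c_l$.

Suppose $a\notin V$ and $\ip a{\zeta_{k+1}}\le1$. Then $\ip av\le1+\sqrt{c_l}$. Comparison with $V+\R a$ gives $\ip av^2\ge\theta^2(c_{l+1}-c_l)=(2+\sqrt{c_l})^2$. Hence $\ip av<0$. For $a\in V$ we have $\ip av=0$.

It follows that $\|v\|^2=\ip{\zeta_{k+1}}v\le\ip{\zeta_k}v\le\dist(\zeta_k,V)\|v\|$. So $\Phi(\zeta_{k+1})\le\Phi(\zeta_k)$, and $\|\zeta_r\|^2\le\Phi(0)$.
\end{proof}

Let $\Z=\{v:\ip{a_j}v\le b_j\ \forall j\}$ be a polytope with $\|a_j\|=1$. An \emph{exact orbit} of $(\Z,K)$ with steps $h_t$ is a sequence in $\Z$ with $v'[t+1]=\Pi_\Z(v'[t]-h_tK(v'[t]))$. An \emph{approximate orbit} with errors $\eps_t>0$ is a sequence with
\begin{gather*}
v[t+1]=v[t]-h_t\big(K(v[t])+e_t\big)-\nu_t,\qquad\|e_t\|\le\eps_t,\qquad\dist(v[t],\Z)\le\eps_t,\\
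\nu_t\in\cone\{a_j:\ip{a_j}{v[t+1]}\ge b_j-\eps_t\}.
\end{gather*}
The map $K$ is assumed $\Lambda$-Lipschitz on a set containing $\Z$ and all $v[t]$.

Write $h(s,t)=\sum_{k=s}^{t-1}h_k$. By \emph{windows} we mean consecutive intervals $[t_l,t_{l+1}]$, $l\ge1$, with $1\le h(t_l,t_{l+1})\le2$. A set $\Z^\circ\subset\Z$ is \emph{exponentially stable} if, for some $\bar h\in(0,1]$, all exact orbits with steps at most $\bar h$ satisfy $\dist(v'[t],\Z^\circ)\le Ce^{-ch(s,t)}\dist(v'[s],\Z^\circ)$.

\begin{lemma}\label{le:shadow}
Let $v[k]$, $s\le k\le t$, be an approximate orbit and let $\eps=\max_{s\le k\le t}\eps_k$. The following hold with constants independent of the orbit, the steps and the errors.
\begin{enumerate}[a)]
\item If $h(s,t)\le T$, the exact orbit with $v'[s]=\Pi_\Z v[s]$ satisfies $\|v[t]-v'[t]\|\le C_T\,\eps$.
\item If $h(s,t)\le2$ and $v^\circ$ is an equilibrium, then $\|v[t]-v[s]\|\le C(\|v[s]-v^\circ\|+\eps)$.
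\item If $\Z^\circ$ is exponentially stable and all $h_k\le\bar h$, then
\[
\dist(v[t],\Z^\circ)\le Ce^{-ch(s,t)}\dist(v[s],\Z^\circ)+C\max_{s\le k\le t}\eps_ke^{-ch(k,t)} .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part a): Let $\nu'_k\in N_\Z(v'[k+1])$ be the normal vectors subtracted along the exact orbit, and put $\zeta_k=\sum_{l=s}^{k-1}(\nu_l'-\nu_l)$. For $s\le k\le r\le t$, subtracting the two recursions gives
\[
\|v[k]-v'[k]-\zeta_k\|\le\delta_r:=(1+T)\eps+\Lambda\sum_{l=s}^{r-1}h_l\|v[l]-v'[l]\| .
\]
If $a_j$ occurs in $\nu'_k$, then $\ip{a_j}{v[k+1]-v'[k+1]}\le\eps$. If it occurs in $\nu_k$, the same inequality holds for $-a_j$. So Lemma~\ref{le:cyc} applies with $\mathcal A=\{\pm a_j\}$ and $\delta=\eps+\delta_r\le2\delta_r$. We get $\|v[r]-v'[r]\|\le(1+2C_{\mathcal A})\delta_r$, and the discrete Gronwall inequality proves the claim.

Part b): An exact step fixes $v^\circ$ and is $(1+h_k\Lambda)$-Lipschitz. Combine this with a).

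Part c): Choose $T$ such that exact orbits halve their distance to $\Z^\circ$ whenever their steps sum to at least $T$. Going backwards from $t$, cut $[s,t]$ into pieces with step sums in $[T,T+1]$ and one shorter initial piece. By a), each full piece halves the distance and adds at most $C$ times its largest error. The initial piece does the same with a constant in place of $1/2$. Summing the resulting geometric series gives the claim with $e^{c(T+1)}=3/2$.
\end{proof}

\subsection{Distance to the optimal set}\label{ss:rate}
From now on,
\begin{equation}\label{eq:step}
\alpha_t=A(t+t_0)^{-\gamma},\qquad A>0,\quad t_0\ge1,\quad0<\gamma\le1 .
\end{equation}
We will use $\alpha_k\le(1+t-k)\alpha_t$ for $k\le t$, and $\alpha_t-\alpha_{t+1}\le\alpha_t^2/A$. In particular, $\beta_t=O(\alpha_t)$.

The next lemma concerns the centralized method. Like \cite{TQL}, it uses a Lyapunov function with a cross term. Hoffman's bound takes the place of linear independence.

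\begin{lemma}\label{le:central}
Let Assumptions~\ref{as:cvx} and~\ref{as:smooth} hold with $\X$ a polytope and $\M=\prod[0,R_{ij}]$. Then $\W^*$ is exponentially stable for $(\X\times\M,K_0)$, where $K_0=(\nabla_x\La,-g)$.
\end{lemma}
\begin{proof}
Obtain $\tilde\mu$ from $\mu$ by setting to zero the entries with $g_{ij}(x^*)<0$. Let $\mathcal T$ be the tangent cone of $\X$ at $x^*$. For $w=(x,\mu)$ put
\[
\delta=\dist(w,\W^*),\quad E=\|x-x^*\|+\|\mu-\tilde\mu\|,\quad r=\Pi_{\mathcal T}\big(-\nabla_x\La(x^*,\tilde\mu)\big),\quad\Psi=-\ip{x-x^*}r .
\]
The map $r$ is Lipschitz and vanishes on $\M^*$, so $|\Psi|\le C\delta^2$. By \eqref{eq:kkt}, $\M^*$ is the projection of the polyhedron
\[
\{(\mu,\nu)\in\M\times N_\X(x^*):\ \mu=\tilde\mu,\ \nabla_x\La(x^*,\mu)+\nu=0\}.
\]
By Moreau's decomposition, $\tilde\mu$ and a suitable $\nu$ violate only the last equation, by $\|r\|$. Hoffman's bound gives
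\begin{equation}\label{eq:hof}
\delta\le C(E+\|r\|).
\end{equation}

Let a subscript $+$ denote values after an exact step of size $h\le1$, and let $w^*\in\W^*$ be nearest to $w$. The projection inequality gives
\[
\delta_+^2\le\delta^2-\|w_+-w\|^2-2h\ip{K_0(w)}{w_+-w^*}.
\]
The inner product is the sum of three terms:
\begin{align*}
\ip{K_0(w)-K_0(w^*)}{w-w^*}&\ge\sigma\|x-x^*\|^2,\\
\ip{K_0(w)-K_0(w^*)}{w_+-w}&\ge-C\delta\|w_+-w\|,\\
\ip{K_0(w^*)}{w_+-w^*}&\ge-\ip{g(x^*)}{\mu_+}\ge c\|\mu_+-\tilde\mu_+\|^2 .
\end{align*}
The last step uses that $\M$ is bounded. Young's inequality absorbs the middle term into half of $\|w_+-w\|^2$. With the other half we obtain
\begin{equation}\label{eq:diss}
\delta_+^2\le(1+Ch^2)\delta^2-ch(E^2+E_+^2).
\end{equation}

Write $x_+=x-h\nabla_x\La(w)-\nu$ with $\nu\in N_\X(x_+)$ and $\|\nu\|\le Ch$. Then
\[
\Psi_+-\Psi=h\ip{\nabla_x\La(w)}r+\ip\nu r-\ip{x_+-x^*}{r_+-r}.
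\]
The first term is at most $-h\|r\|^2+ChE\|r\|$. For $x_+$ in a fixed neighborhood of $x^*$ we have $N_\X(x_+)\subset N_\X(x^*)$, so $\ip\nu r\le0$. Outside it, $E_+\ge c$. In both cases $\ip\nu r\le ChE_+\|r\|$. Since $\M$ is a box, $\|r_+-r\|\le C\|\tilde\mu_+-\tilde\mu\|\le ChE$. Therefore
\[
\Psi_+-\Psi\le-\tfrac h2\|r\|^2+Ch(E^2+E_+^2).
\]
For small $\eta>0$, the function $\Gamma=\delta^2+\eta\Psi$ lies between $\delta^2/2$ and $2\delta^2$. By \eqref{eq:hof} and \eqref{eq:diss}, $\Gamma_+\le\Gamma-ch\delta^2+Ch^2\delta^2$. For small $h$ this is the claim.
\end{proof}

\begin{thm}\label{th:rate}
Let Assumptions~\ref{as:cvx}--\ref{as:smooth} and \eqref{eq:step} hold. If $\gamma=1$, let $A$ exceed a threshold that depends only on the problem. Then $D_t=O(\alpha_t)$. If $\gamma>1/2$, then moreover $\|\mu[t]-\mu_\infty\|=O(t^{1-2\gamma})$.
\end{thm}
\begin{proof}
By Theorem~\ref{th:basic}, from some time $s$ on we may replace $\X$ and $\M$ in \eqref{eq:avg} by the polytope and the box of Assumption~\ref{as:smooth}. This does not change $\M^*$. Indeed, \eqref{eq:kkt} is local in $x$, and a convex set that coincides with the compact set $\M^*$ near $\M^*$ equals it.

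Each $\nu_i$ in \eqref{eq:avg} is generated by inequalities active at $x_i[t+1]$. Their slack at $\bar x[t+1]$ is at most $C\beta_t$. As the gradients are Lipschitz, $w[t]$ is an approximate orbit of $(\X\times\M,K_0)$ with steps $\alpha_t$ and errors $C\beta_t=O(\alpha_t)$. Now apply Lemmas~\ref{le:shadow}c) and~\ref{le:central}, increasing $s$ if necessary. The sequence $\alpha_ke^{c\tau_k}$ is non-decreasing as soon as $c\alpha_k\ge\gamma/(k+t_0)$. This eventually holds if $\gamma<1$, or if $\gamma=1$ and $A\ge1/c$. Hence $\dist(w[t],\W^*)=O(\alpha_t)$, and Lemma~\ref{le:avg} gives $D_t=O(\alpha_t)$.

Cut $[t,\infty)$ into windows. By Lemma~\ref{le:shadow}b), $\mu$ moves by $O(\alpha_{t_l})$ in the $l$-th window. Since $\alpha_{t_{l+1}}\le\sum_{t_l\le k<t_{l+1}}\alpha_k^2$, the total is $O(\alpha_t+\sum_{k\ge t}\alpha_k^2)$. For $\gamma>1/2$ this is $O(t^{1-2\gamma})$.
\end{proof}

\subsection{Motion and selection of the multipliers}
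We return to the original primal variable and add Assumption~\ref{as:fixed}. All derivatives are now taken within the affine hull of $\X$. Let $J_i$ be the Jacobian of $g_i$ at $x^*$, and define the affine maps
\[
f_i(\mu)=\frac{\nabla_x\La_i(x^*,\mu_i)}{y_i},\qquad K(\mu)=\big(J_i\,(Sf(\mu))_i\big)_{i=1}^n .
\]
By \eqref{eq:kkt}, $\M^*$ is the polytope cut out of the box by the equations
\begin{equation}\label{eq:Mstar}
\mu_{ij}=0\ \text{ whenever }g_{ij}(x^*)<0,\qquad\nabla F(x^*)+\sum_iJ_i^T\mu_i=0 .
\end{equation}
We regard each equation as a pair of inequalities. For $\mu\in\M^*$, every coordinate of $f(\mu)$ lies in $\Hh$. The set $\M^\circ$ of equilibria of $(\M^*,K)$ consists of the $\mu\in\M^*$ with
\begin{equation}\label{eq:vi}
\ip{Sf(\mu)}{f(\lambda)-f(\mu)}_y\ge0\qquad\text{for all }\lambda\in\M^* .
\end{equation}

\begin{prop}\label{pr:slow}
Let Assumptions~\ref{as:cvx}--\ref{as:fixed} and \eqref{eq:step} hold with $\gamma<1$. From some time on, $\mu[t]$ is an approximate orbit of $(\M^*,K)$ with steps $\alpha_t^2$ and errors $C\eps_t$, where $\eps_t=\alpha_t+1/(t+1)=O(\alpha_t)$.
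\end{prop}
\begin{proof}
Write $f[t]=f(\mu[t])$. By Theorem~\ref{th:rate}, $z_i[t]-x^*=O(\alpha_t)$. So the projection in \eqref{eq:algx} eventually acts as the projection onto the affine hull. As $y[t]\to y$ geometrically,
\begin{equation}\label{eq:xstep}
x[t+1]=z[t]-\alpha_tf[t]+O(\alpha_t\eps_t).
\end{equation}
The matrix $Q[t+1]-Q$ is geometrically small and annihilates $\1$, and $\Delta_{t+1}=O(\alpha_t)$. Hence
\[
(I-\Omega)z[t+1]=(Q-\Omega)\big((I-\Omega)z[t]-\alpha_tf[t]\big)+O(\alpha_t\eps_t).
\]
Put $\chi_t=(I-\Omega)z[t]+\alpha_tSf[t]$. We have $S=(Q-\Omega)(I+S)$ and $\alpha_{t+1}f[t+1]-\alpha_tf[t]=O(\alpha_t^2)$. Therefore $\chi_{t+1}=(Q-\Omega)\chi_t+O(\alpha_t\eps_t)$. The powers of $Q-\Omega$ decay geometrically, and $\alpha_k\eps_k\le(1+t-k)^2\alpha_t\eps_t$ for $k\le t$. It follows that $\chi_t=O(\alpha_t\eps_t)$.

With $\bar z=\frac1n\sum_iy_iz_i[t]$, this says $z_i[t]=\bar z-\alpha_t(Sf[t])_i+O(\alpha_t\eps_t)$. Expanding $g_i$ at $x^*$ in \eqref{eq:avg} gives
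\[
\mu[t+1]=\mu[t]-\alpha_t^2\big(K(\mu[t])+O(\eps_t)\big)+\alpha_t\Big[g(x^*)+\big(J_i(\bar z-x^*)\big)_i\Big]-\nu_0 .
\]
The square bracket is a linear combination of the normals of the equations \eqref{eq:Mstar}. By Theorem~\ref{th:rate}, both inequalities belonging to each equation are within $O(\alpha_t)$ of being active at $\mu[t+1]$. The vector $\nu_0$ is generated by box inequalities active at $\mu[t+1]$. Finally, $\dist(\mu[t],\M^*)=O(\alpha_t)$.
\end{proof}

\begin{remark}\label{re:unif}
Suppose in addition that $\X$ is a polytope, $\M$ is the box, $x_i[0]=x^*$ and $\mu[0]\in\M^*$. For all large $t_0$, Proposition~\ref{pr:slow} then holds from $t=0$, with $C$ independent of $t_0$. Indeed, $\Delta_0=0$ gives $\beta_t\le C\alpha_t$ uniformly in $t_0$. In the proof of Theorem~\ref{th:rate} we can take $s=0$, the initial distance is zero, and $\alpha_ke^{c\tau_k}$ is non-decreasing from $k=0$. So $D_t\le C\alpha_t$ uniformly, and the proof above applies from $t=0$ with $\chi_0=O(\alpha_0)$.
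\end{remark}

We can now state the main result. It covers the step-sizes \eqref{eq:step} that \cite{ZTWA} excludes. By Theorem~\ref{th:rate}, $\|x_i[t]-x^*\|=O(t^{-\gamma})$ in all its parts.

\begin{thm}\label{th:main}
Let Assumptions~\ref{as:cvx}--\ref{as:fixed} and \eqref{eq:step} hold with $0<\gamma\le1/2$.
\begin{enumerate}[a)]
\item If $\mu[t]$ converges, its limit solves \eqref{eq:vi}.
\item Let $\kappa(P)<1$, which holds if all $P_{ii}>1/2$. Then, with $c$ depending only on the problem and $P$,
\[
\dist(\mu[t],\M^\circ)=\begin{cases}O(t^{-\gamma}),&\gamma<1/2,\\ O(t^{-\min\{1/2,\,cA^2\}}),&\gamma=1/2.\end{cases}
\]
If $\gamma>1/3$, then $\mu[t]$ converges. If, for each agent separately, the rows of $J_i$ belonging to active constraints are linearly independent, then $\M^\circ$ is a single point. This point is then the limit for every $\gamma\le1/2$ and every initial state.
\item If $P$ is reversible and $\gamma>1/3$, then $\mu[t]$ converges.
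\item For every non-reversible $P$ with $\kappa(P)>1$ there are a quadratic program and an initial state such that $\mu[t]$ does not converge, for any $A$, any $\gamma\le1/2$ and all sufficiently large $t_0$. The program satisfies the assumptions, Slater's condition and the independence condition in b).
\end{enumerate}
\end{thm}

\begin{proof}
Orbits and windows refer to $(\M^*,K)$ and $h_t=\alpha_t^2$. Note that $\sum h_t=\infty$.

\emph{Part a):} Let $\mu[t]\to\hat\mu$. By Lemma~\ref{le:shadow}a), the exact orbit $\mu'$ started at $\Pi_{\M^*}\mu[t_l]$ stays within $o(1)$ of $\hat\mu$ during the $l$-th window. For $\lambda\in\M^*$,
\[
\|\mu'[k+1]-\lambda\|^2\le\|\mu'[k]-\lambda\|^2-2h_k\ip{K(\mu'[k])}{\mu'[k]-\lambda}+Ch_k^2 .
\]
Summing over the window and letting $l\to\infty$ gives $\ip{K(\hat\mu)}{\hat\mu-\lambda}\le0$.

\emph{Part b):} By Lemma~\ref{le:net}a), \eqref{eq:vi} is a strongly monotone variational inequality on the polytope $f(\M^*)$. It has a unique solution $f^\circ$, and $\M^\circ=\{\mu\in\M^*:f(\mu)=f^\circ\}$. Under the independence condition, $f$ is injective on $\M^*$, so $\M^\circ$ is a point.

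Let $\mu\in\M^*$, let $\mu^\circ\in\M^\circ$ be nearest to it, and put $u=f(\mu)-f^\circ$. Hoffman's bound gives $\|\mu-\mu^\circ\|\le C\|u\|$. An exact step fixes $\mu^\circ$. For small $h$, non-expansiveness of the projection therefore gives
\[
\|\mu_+-\mu^\circ\|^2\le\|\mu-\mu^\circ\|^2-2h\ip u{Su}_y+Ch^2\|u\|^2\le(1-ch)\|\mu-\mu^\circ\|^2 .
\]
So $\M^\circ$ is exponentially stable, and Lemma~\ref{le:shadow}c) applies with errors $O(\alpha_t)$. If $\gamma<1/2$, then $\alpha_ke^{ch(0,k)}$ is eventually non-decreasing. If $\gamma=1/2$, then $e^{-ch(k,t)}\le((k+t_0)/(t+t_0))^{cA^2}$. This proves the two rates.

By Lemma~\ref{le:shadow}b), $\mu$ moves by at most $C(\dist(\mu[t_l],\M^\circ)+\alpha_{t_l})$ in the $l$-th window. For $1/3<\gamma<1/2$ these bounds are summable, because $\alpha_{t_{l+1}}\le\sum_{t_l\le k<t_{l+1}}\alpha_k^3$. For $\gamma=1/2$ they are summable because $t_l$ grows exponentially. Hence $\mu[t]$ converges.

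\emph{Part c):} By Lemma~\ref{le:net}b), $K=\nabla U$ for the quadratic $U=\frac12\ip f{Sf}_y$, which need not be convex. We adapt the error bound argument of \cite{LT} to approximate orbits. The function $U$ takes finitely many values on $\M^\circ$. Indeed, if two equilibria lie in the relative interior of one face, the derivative of $U$ along the segment between them vanishes at both ends, so their values agree.

Start the windows so late that $h_t\Lambda\le1$. For an exact step $\lambda\mapsto\lambda_+$ and any $v\in\M^*$, smoothness of $U$ and the projection inequality give
\[
\|\lambda_+-v\|^2\le(1+h\Lambda)\|\lambda-v\|^2-2h\big(U(\lambda_+)-U(v)\big).
\]
Taking $v=\lambda$ shows that $U$ is non-increasing along exact orbits. Let $q_{l+1}$ be the value at time $t_{l+1}$ of the exact orbit started at $\Pi_{\M^*}\mu[t_l]$. If $U(q_{l+1})>U(v)$, iterating the inequality over the window gives $2(U(q_{l+1})-U(v))\le e^{2\Lambda}\|\mu[t_l]-v\|^2$. Otherwise this bound is trivial. With $\delta_l=\|\mu[t_l]-q_l\|$ we obtain
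\begin{equation}\label{eq:win}
U(q_{l+1})\le U(v)+e^{2\Lambda}\big(\|q_l-v\|^2+\delta_l^2\big),\qquad v\in\M^* .
\end{equation}
Fix $\gamma'\in(1/3,\gamma)$. Then $l\le Ct_l^{1-2\gamma'}$, so Lemma~\ref{le:shadow}a) gives $\delta_l\le C\alpha_{t_{l-1}}\le Cl^{-p}$ with $p=\gamma'/(1-2\gamma')>1$.

First take $v=\Pi_{\M^*}(q_l-\eta K(q_l))$ and put $r_l=\|q_l-v\|$. Then $U(v)\le U(q_l)-(1/\eta-\Lambda/2)r_l^2$. For a small fixed $\eta$, \eqref{eq:win} becomes
\begin{equation}\label{eq:desc}
U(q_{l+1})\le U(q_l)-r_l^2+C\delta_l^2 .
\end{equation}
Thus $U(q_l)$ has a limit $U_\infty$, and $B_l=\sum_{k\ge l}r_k^2$ is finite.

Next take $v=v_l$, a point of $\M^\circ$ nearest to $q_l$. By \eqref{eq:eb}, $\|q_l-v_l\|\le Cr_l\to0$. So $U(v_l)\to U_\infty$, and hence $U(v_l)=U_\infty$ for large $l$. Summing \eqref{eq:desc} from $l+1$ on and using \eqref{eq:win},
\[
B_{l+1}\le U(q_{l+1})-U_\infty+Cl^{1-2p}\le C(B_l-B_{l+1})+Cl^{1-2p}.
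\]
Solving for $B_{l+1}$ gives a contracting recursion, so $B_l=O(l^{1-2p})$. By Cauchy--Schwarz, $\sum_{L\le l<2L}r_l=O(L^{1-p})$. Summing over dyadic $L$ shows $\sum r_l<\infty$. By Lemma~\ref{le:shadow}b) with $v^\circ=v_l$, the multiplier moves by $O(r_l+l^{-p})$ in the $l$-th window. It therefore converges.

\emph{Part d):} We construct a problem for which $\M^*$ is a polygon and exact orbits spiral outwards. Extend $\ip\cdot\cdot_y$ to $\Hh+\mathrm i\Hh$, conjugate-linearly in the first argument. By Lemma~\ref{le:net}, $\re\ip u{Su}_y<0$ on a non-empty open set, and $\im\ip u{Su}_y$ is a non-zero quadratic form. Fix $u$ in this open set with $\im\ip u{Su}_y\ne0$.

Identify $\mathbb C$ with $\R^2$. For even $m\ge4$ define the isometry $V:\mathbb C\to\R^m$ by $(V\zeta)_j=\sqrt{2/m}\,\re(\zeta e^{-2\pi\mathrm ij/m})$. Its range is orthogonal to $\1$. Let $b_i$ be the $i$-th column of $I-\frac1n\1\1^T$. For $\eta>0$ define $J_i$ by
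\[
J_i^T\xi=\big(y_iu_i\,V^T\xi,\ \ \eta\,b_i\otimes\xi,\ \ (I-VV^T)\xi\big)\in\mathbb C\times\R^{nm}\times\R^m=\R^d ,
\]
and take
\[
F_i(x)=\tfrac12\|x\|^2-\1^TJ_ix,\qquad g_i(x)=J_ix,\qquad\X=[-1,1]^d,\qquad\M_i=[0,2]^m .
\]
Then $x^*=0$, with multiplier $\1$. The second block makes each $J_i^T$ injective, and $(0,0,-\1)$ is a Slater point.

In the equation $\sum_iJ_i^T(\mu_i-\1)=0$, the second block forces the $\mu_i$ to agree. The third then forces $\mu_i=\1+V\zeta$, and the first vanishes since $y^Tu=0$. So $\M^*$ is parametrized by $\zeta$ in a regular $m$-gon $\Z_m$ with center $0$ and inradius $\varrho=\sqrt{m/2}$. The parametrization multiplies distances by $\sqrt n$.

On $\M^*$ we have $f_i=(u_i\zeta,\ \eta\,y_i^{-1}b_i\otimes V\zeta,\ 0)$. With the real number $\sigma_0=\sum_{i,j}S_{ij}\ip{b_i}{b_j}/y_j$, this gives
\[
\ip{K(\mu)}{(V\zeta')_{i=1}^n}=\re\big(\overline{\zeta'}\zeta\,(\ip u{Su}_y+\eta^2\sigma_0)\big),\qquad\zeta'\in\mathbb C .
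\]
An exact step is therefore
\[
\zeta_+=\Pi_{\Z_m}\big((1+h\lambda)\zeta\big),\qquad\lambda=-\big(\ip u{Su}_y+\eta^2\sigma_0\big)/n ,
\]
where $\lambda$ does not depend on $m$ and $\im\lambda\ne0$. Choose $\eta$ so small that $\re\lambda>0$, and then $m$ so large that $\pi/m<|\arg\lambda|$. Every outer normal at a boundary point $\zeta$ makes an angle of at most $\pi/m$ with $\zeta$. Hence $0$ is the only equilibrium.

Start with $x_i[0]=0$ and with $\mu[0]\in\M^*$ corresponding to $\zeta=\varrho$. Let $\zeta_l$ correspond to $\Pi_{\M^*}\mu[t_l]$. Exact steps satisfy $|\zeta_+|\ge\min\{(1+h\re\lambda)|\zeta|,\varrho\}$. By Remark~\ref{re:unif} and Lemma~\ref{le:shadow}a),
\[
|\zeta_{l+1}|\ge\min\{(1+\re\lambda)|\zeta_l|,\varrho\}-C(\alpha_0+1/t_1),\qquad|\zeta_1|\ge\varrho-Ct_1\alpha_0,
\]
with $C$ independent of $t_0$ and of the start $t_1$ of the first window. Choose first $t_1$ and then $t_0$ large. Induction gives $|\zeta_l|\ge\varrho/2$ for all $l$. By a), $\mu[t]$ cannot converge.
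\end{proof}

\begin{remark}
The order $\alpha_t$ for the primal-dual error in Theorems~\ref{th:rate} and~\ref{th:main}b) cannot be improved. If $f$ has no zero on $\M^*$, then \eqref{eq:xstep} gives $D_t+D_{t+1}\ge c\alpha_t$ for large $t$.

The condition on $x^*$ in Assumption~\ref{as:fixed} cannot be dropped from Theorem~\ref{th:main}b). For $n=1$, $\X=\M=[0,1]$, $F=(x+1)^2/2$ and $g=-x$, every pair $(0,\mu)$ is a fixed point of \eqref{eq:alg}.
\end{remark}

\section{Examples}\label{sec:ex}
\subsection{The directed ring}
Consider three agents on a directed ring with the usual out-degree weights. Then $y[t]=\1$ and $z_j=(x_j+x_{j+1})/2$, so $P_{jj}=1/2$ and $\kappa(P)=1$. Let $F_j=x^2/2-x$, $g_j=x$, $\X=[-1,1]$ and $\M_j=[0,2]$, and let $\gamma>1/3$.

Put $\omega=e^{2\pi\mathrm i/3}$ and $\theta=(1+\omega)/2$. While no projection is active, the sequences $x_j[t]=\re(\xi_t\omega^j)$ and $\mu_j[t]=1+\re(\psi_t\omega^j)$ solve \eqref{eq:alg} if
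\[
\xi_{t+1}=(1-\alpha_t)\theta\xi_t-\alpha_t\psi_t,\qquad\psi_{t+1}=\psi_t+\alpha_t\theta\xi_t .
\]
Each step has determinant $\theta(1-\alpha_t+\alpha_t^2)\ne0$. So we may prescribe $(\xi_s,\psi_s)=(0,1)$ at a time with $\alpha_s\le1/10$ and solve in both directions. For $t\ge s$, the ratio $r_t=\xi_t/\psi_t$ obeys
\[
r_{t+1}=\frac{(1-\alpha_t)\theta r_t-\alpha_t}{1+\alpha_t\theta r_t}.
\]
Since $|\theta|=1/2$, induction gives $|r_{t+1}|\le\frac23|r_t|+2\alpha_t\le1$, and so $r_t=O(\alpha_t)$. Then $r_{t+1}=\theta r_t-\alpha_t+O(\alpha_t^2)$, whence $r_t=-\alpha_t/(1-\theta)+O(\alpha_t^2)$. As $\theta/(1-\theta)=\mathrm i/\sqrt3$, there is $\hat\psi\ne0$ with
\[
\psi_t=\hat\psi\,\exp\Big(-\frac{\mathrm i}{\sqrt3}\sum_{k<t}\alpha_k^2+O\Big(\sum_{k\ge t}\alpha_k^3\Big)\Big).
\]
This solution is bounded, so a small multiple of it never activates a projection.

For $1/3<\gamma\le1/2$ the multipliers circle forever. The condition $P_{ii}>1/2$ therefore cannot be weakened to $P_{ii}\ge1/2$. For $\gamma>1/2$ their distance to the limit has exact order $t^{1-2\gamma}$, and the primal error has exact order $\alpha_t$. Both rates of Theorem~\ref{th:rate} are thus attained.

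\subsection{Economic dispatch}
As in \cite{ZTWA}, let $n\ge2$ generators have strongly convex quadratic costs $F_i(p)=\varphi_i(p_i)$. The constraints are
\[
\X=\Big\{p\ge0:\sum_ip_i=D\Big\},\qquad g_i(p)=(p_{i,\min}-p_i,\ p_i-p_{i,\max}).
\]
Assume $0<p_{i,\min}<p_{i,\max}$ and $\sum p_{i,\min}<D<\sum p_{i,\max}$. Let $\M=\prod[0,R_{ij}]$ contain all optimal multipliers, and let $P$ be constant with $\kappa(P)<1$. All assumptions hold. So does the independence condition, since each generator has at most one active limit.

By \eqref{eq:Mstar}, the optimal multipliers correspond one-to-one to the clearing prices $\lambda$, through $\varphi_i'(p_i^*)-\mu_{i1}+\mu_{i2}=\lambda$ for all $i$. If every generator is at a limit, these prices fill the interval
\[
\Big[\max_{p_i^*=p_{i,\max}}\varphi_i'(p_i^*),\ \min_{p_i^*=p_{i,\min}}\varphi_i'(p_i^*)\Big].
\]
With $b_i$ as in the proof of Theorem~\ref{th:main}d), we have $f_i=\lambda b_i/y_i$. By Lemma~\ref{le:net}a), \eqref{eq:vi} reduces to $\lambda(\lambda'-\lambda)\ge0$ for all clearing prices $\lambda'$. For every $\gamma\le1/2$ and every initial state, the algorithm therefore finds the clearing price of least modulus. With positive marginal costs this is the lowest one. For $\gamma<1/2$, both the dispatch and the price converge at rate $O(t^{-\gamma})$.

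\section{Conclusion}\label{sec:end}
In projected push-sum gradient descent-ascent, square-summable step-sizes serve only to stop a drift of the multipliers along the optimal set. For smooth problems with a relatively interior solution, we computed this drift and showed when it stops by itself. Self-weights above $1/2$ suffice on every fixed strongly connected digraph, and the selected multipliers then solve an explicit variational inequality.

The classification leaves two cases open. One is that of non-reversible networks with $\kappa(P)=1$, where the ring shows that convergence can fail. The other is $\gamma\le1/3$ when neither the independence statement of Theorem~\ref{th:main}b) nor part d) applies. Our constants also depend on the problem through polyhedral error bounds, and we have not quantified them.

\end{document}
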